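# A Short Proof and a Correction for Strategic Information Sharing in Greedy Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that cliques of at least two agents act in sequence to maximize a normalized monotone submodular function, and that each clique reports one of its decisions to all later cliques. Grimsman, Hespanha and Marden gave an upper bound on the efficiency of every deterministic strategy. They also stated that it is attained by choosing greedily and reporting the largest marginal contribution. This work derives the exact optimal efficiency from a single scalar inequality. The upper bound and the optimality of the greedy strategy follow for all such clique sizes. The stated equality is false in general, and we determine exactly when it holds. It holds in particular for nonincreasing clique sizes and for at most three cliques.**

## I. Introduction

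Many coordination problems, such as placing sensors or assigning tasks, ask a team of agents to maximize an objective with diminishing returns. For a normalized monotone submodular objective, agents who choose greedily in sequence and see all earlier decisions obtain at least half of the optimal value [1]. The work in [2], [3] measures how this guarantee deteriorates when each agent sees only a fixed set of predecessors. A different model, in which messages enlarge the action sets of later agents, is studied in [5].

Grimsman, Hespanha and Marden [4] divide the agents into cliques of sizes $n_1,\dots,n_m\ge 2$ and let each clique decide which one of its decisions to broadcast. Their main result, [4, Theorem 2], states that no strategy has efficiency above

$$\frac{1}{2+\sum_{i=1}^{m-1}\prod_{j=1}^{i}(1-1/n_j)},\tag{1}$$

and that a natural greedy strategy has efficiency exactly (1).

The second assertion cannot be proved as stated. For sizes $(2,3,3,2)$, expression (1) is $18/55$, while the greedy strategy has efficiency $18/56$. Theorem 1 below proves the first assertion and the optimality of the greedy strategy in full. It also gives the exact efficiency, together with a necessary and sufficient condition for it to equal (1).

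The only earlier proof known to us is the one in [4]. The two arguments compare as follows.

– *The guarantee.* The argument in [4] substitutes a family of inequalities into two sums $m-1$ times, and infers a sum-of-products formula for the coefficients from the first rounds. We keep its initial estimates, which follow [1], and replace the rest by one inequality that telescopes. This is ordinary dynamic programming, and it plays the role of the weighted clique inequalities in [3].

– *The worst case.* The equality cases of the same inequality dictate the worst instance. It is the equal-splitting instance of [4] with some cliques left idle, as agents are in the examples of [3]. To cover all selection rules, [4] appeals to symmetry, which does not address rules that distinguish elements by name. A short counting lemma handles those rules. Its purpose resembles that of the Ramsey argument in [6], but it needs only a union bound.

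No result from these papers is used without proof.

## II. Model

### A. Submodular objectives

Let $S$ be finite, let $f:2^S\to\mathbb R_{\ge0}$, and write $\Delta(A|V)=f(A\cup V)-f(V)$. We assume that $f(\emptyset)=0$, that $f$ is monotone, and that $f$ is submodular: $\Delta(\{s\}|V)\ge\Delta(\{s\}|W)$ for $V\subseteq W$ and $s\notin W$. By monotonicity this also holds for $s\in W$. Adding the elements of a set $A$ one at a time therefore gives

$$\Delta(A|V)\ge\Delta(A|W)\qquad\text{whenever }V\subseteq W.\tag{2}$$

Each agent $i\in\{1,\dots,n\}$ has a nonempty action set $X_i\subseteq 2^S$. A profile $x\in X=X_1\times\dots\times X_n$ has value $f(x)=f(\bigcup_i x_i)$, and $x^{\rm opt}$ is a profile of maximum value.

### B. Strategies

The agents act in order and are partitioned into consecutive cliques $\mathcal C=\{C_1,\dots,C_m\}$, with $n_k=|C_k|$. Once clique $C_k$ has acted, it broadcasts the action $z_k$ of one member. The last broadcast has no audience. Put $Z_k=z_1\cup\dots\cup z_{k-1}$, so that $Z_1=\emptyset$.

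An agent $i\in C_k$ observes $z_1,\dots,z_{k-1}$ and the earlier actions in $C_k$, and may know who took each of them. Let $V_i$ be the union of these actions.

- A *selection strategy* $\pi$ determines $x_i\in X_i$ from $f$, $X_i$ and the observations of agent $i$.
- An *information strategy* $I$ determines whose action is $z_k$ from $f$, the earlier broadcasts, and the action sets and decisions in $C_1,\dots,C_k$.

Both are arbitrary deterministic functions, so they include the rules (9) and (10) of [4].

Under the greedy rule $\pi^M$, agent $i$ maximizes $\Delta(x_i|V_i)$ over $X_i$. Under $I^M$, each clique broadcasts the action of a member with the largest $\Delta(x_i|V_i)$.

### C. Efficiency

If $x^{\rm sol}$ is the profile produced by $\{I,\pi\}$, the efficiency is

$$\gamma(\mathcal C,\{I,\pi\})=\inf_{S,f,X}\frac{f(x^{\rm sol})}{f(x^{\rm opt})},$$

taken over instances with $f(x^{\rm opt})>0$. As in [4], a rule that leaves ties is evaluated at its worst outcome. Fixing a way to break ties cannot lower $\gamma$, so an upper bound for deterministic rules covers such rules too.

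### D. An example

Take clique sizes $(2,3,3,2)$ and $f(A)=|A|$. The table lists one action for each agent. Every agent marked $*$ has a second action of the same size, made of elements available to no other agent.

| Clique | Listed actions | Broadcast |
|---|---|---|
| $C_1$ | $\emptyset,\ \emptyset$ | $\emptyset$ |
| $C_2$ | $\{1,2,3\}^*,\ \{4,5,6\}^*,\ \{7,8,9\}^*$ | $\{7,8,9\}$ |
| $C_3$ | $\{1,2\}^*,\ \{3,4\}^*,\ \{5,6\}^*$ | $\{5,6\}$ |
| $C_4$ | $\{1,2,3,4\}^*,\ \{1,\dots,9\}$ | irrelevant |

Every comparison is a tie, so the table is a valid run of $\{I^M,\pi^M\}$, with value $9$. If the marked agents switch to their second actions, the value becomes $9+9+6+4=28$. The efficiency is thus at most $9/28=18/56$, whereas (1) equals $1/(2+\frac12+\frac13+\frac29)=18/55$.

## III. The Exact Benefit of Strategy

Set $B_{m+1}=D_{m+1}=0$, and for $k=m,\dots,1$ define

$$D_k=1+\Big(1-\frac1{n_k}\Big)D_{k+1},\qquad B_k=\max\Big\{B_{k+1},\ 1+\Big(1-\frac1{n_k}\Big)B_{k+1}\Big\}.\tag{3}$$

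Expanding the first recursion shows that (1) is $1/(1+D_1)$.

**Theorem 1.** *Let $n_k\ge2$ for all $k$. Every deterministic strategy $\{I,\pi\}$ satisfies*

$$\gamma(\mathcal C,\{I,\pi\})\ \le\ \gamma(\mathcal C,\{I^M,\pi^M\})\ =\ \frac1{1+B_1}\ \le\ \frac1{1+D_1}.\tag{4}$$

*The last inequality is an equality if and only if*

$$D_{k+1}\le n_k\quad\text{for all }k<m.\tag{5}$$

We discuss the statement before proving it.

First, backward induction in (3) gives $D_k\le B_k<\max_{j\ge k}n_j$. Hence (5) holds for nonincreasing sizes, including equal sizes. It also holds for $m\le3$, since $D_{k+1}\le m-k$. Moreover, the greedy efficiency always exceeds $1/(1+\max_k n_k)$, so this consequence drawn in [4] remains true.

Second, when (5) fails, (1) can be too large by an arbitrary factor. Take $p$ cliques of size $2$ followed by $q$ cliques so large that $B_{p+1}$ is close to $q$. Then $B_1\ge B_{p+1}$, while $D_1-2=2^{-p}(D_{p+1}-2)$. As $p$ grows, (1) tends to $1/3$, but the efficiency is at most about $1/(1+q)$.

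Finally, the discrepancy can be located in [4, (33)–(35)]. Those steps bound the values of partial solutions by $f(x^{\rm sol})$, which requires nonnegative coefficients. The coefficients, called $b_{m-k}$ there, equal $1-D_{k+1}/n_k$. For the example in Section II-D, $b_3=-1/18$.

### A. Proof for Theorem 1

Both bounds rest on one observation. For real numbers $0\le g\le r$,

$$g+B_{k+1}\Big(r-\frac g{n_k}\Big)\le B_k\,r.\tag{6}$$

Indeed, the left side is affine in $g$, and by (3) the right side is the larger of its values at $g=0$ and $g=r$. Equality holds at $g=r$ if $B_{k+1}\le n_k$, and at $g=0$ otherwise.

*1) Upper Bound:* We will make every agent choose inside a set $T$ while rejecting equally large sets outside $T$. If such ties are resolved adversarially, one private alternative per agent suffices, as in the example. The following lemma is needed only to defeat arbitrary rules.

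**Lemma 1.** *Fix a selection strategy $\pi$ and a nonempty finite set $T$. There is a ground set $S$, made of disjoint copies $T^0,\dots,T^{M-1}$ of $T$, with the following property for $f(A)=|A|$. Write $P^c$ for the copy of $P\subseteq T$ in $T^c$. Suppose that $P\neq\emptyset$ and that all actions observed by agent $i$ lie in $T^0\setminus P^0$. Then there is an action set, consisting of $P^0$ and $n$ other copies of $P$, from which agent $i$ selects $P^0$.*

*Proof.* A *situation* consists of an agent $i$, a nonempty $P\subseteq T$, and a list of at most $n$ observations, each being the name of an agent and a subset $Q\subseteq T\setminus P$. Let $K$ be the number of situations. Fix $M>nK$ and $S=T\times\mathbb Z_M$, which also fixes $f$. Draw $\phi:T\to\mathbb Z_M$ uniformly at random, and define the copies of each $A\subseteq T$ by

$$A^c=\{(t,\phi(t)+c):t\in A\},\qquad c\in\mathbb Z_M.$$

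Fix a situation. Condition on $\phi$ outside $P$, and on $\phi|_P$ up to an additive constant. This determines the observed sets $Q^0$ and the unordered family of the $M$ copies of $P$. It leaves $P^0$ uniformly distributed in that family.

Call a member of the family *bad* if agent $i$ selects it from no subfamily of size $n+1$. At most $n$ members are bad, since the agent must select something when offered $n+1$ of them. So $P^0$ is bad with probability at most $n/M<1/K$. By the union bound, some $\phi$ works for all situations. ∎

Fix $\{I,\pi\}$. Apply the lemma with $|T|=n_1\cdots n_m$, and identify $T$ with $T^0$. To *assign* $P$ to an agent means to give it the action set from the lemma, so that it selects $P$.

We build the action sets while running the strategy. This is legitimate because $f$ is already fixed and no decision depends on later action sets. Let $r_k=|T\setminus Z_k|$, and let $g_k$ be the total size of the sets assigned in $C_k$.

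- If $k<m$ and $B_{k+1}>n_k$, give each agent of $C_k$ the single action $\emptyset$. Then $g_k=0$ and $r_{k+1}=r_k$.
- If $k<m$ and $B_{k+1}\le n_k$, split $T\setminus Z_k$ into $n_k$ equal parts and assign one to each agent. Then $g_k=r_k$, and $r_{k+1}=r_k-r_k/n_k$ whichever part is broadcast.
- If $k=m$, assign $T\setminus Z_m$ to the first agent and give each remaining agent the single action $T$. Then $g_m=r_m$.

By induction, $r_k$ is a positive multiple of $n_k\cdots n_m$ for $k\le m$, so the splits exist. Each assigned set is disjoint from everything its agent observes, so the lemma applies.

For $k<m$ we have chosen the equality case of (6), which gives $g_k=B_kr_k-B_{k+1}r_{k+1}$. This also holds for $k=m$, since $B_m=1$ and $B_{m+1}=0$. Summing yields $\sum_k g_k=B_1|T|$.

The strategy covers exactly $T$. On the other hand, each agent with an assigned set $P$ has $n$ alternatives $P^c$ with $c\ne0$. There are at most $n$ such agents, so they can take alternatives with distinct superscripts. These sets are disjoint from one another and from $T$, which the last agent still covers because $n_m\ge2$. Hence

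$$f(x^{\rm opt})\ge|T|+\sum_k g_k=(1+B_1)f(x^{\rm sol}),$$

and $\gamma(\mathcal C,\{I,\pi\})\le1/(1+B_1)$.

*2) Lower Bound:* Let $x$ be any outcome of $\{I^M,\pi^M\}$ on any instance, and put

$$r_k=f(x)-f(Z_k),\qquad g_k=\sum_{i\in C_k}\Delta(x_i|V_i).$$

The sum telescopes to $f(Z_k\cup\bigcup_{i\in C_k}x_i)-f(Z_k)$, so $0\le g_k\le r_k$. If $z_k=x_j$, then (2) and the definition of $I^M$ give

$$r_k-r_{k+1}=\Delta(x_j|Z_k)\ge\Delta(x_j|V_j)\ge g_k/n_k.\tag{7}$$

Since $B_{k+1}\ge0$, (6) and (7) imply $g_k\le B_kr_k-B_{k+1}r_{k+1}$.

Now add the optimal actions to $\bigcup_i x_i$ one at a time. Each $x_i^{\rm opt}$ is added to a superset of $V_i$. Monotonicity, (2) and the greedy rule therefore give

$$f(x^{\rm opt})-f(x)\le\sum_i\Delta(x_i^{\rm opt}|V_i)\le\sum_k g_k\le B_1r_1=B_1f(x).$$

Thus $\gamma(\mathcal C,\{I^M,\pi^M\})\ge1/(1+B_1)$, which matches the upper bound.

*3) Comparison with (1):* Run both recursions in (3) downward from $k=m$. They agree as long as $D_{k+1}\le n_k$, so (5) implies $B_1=D_1$. At the first failure, $B_k=D_{k+1}>D_k$. The strict inequality then persists, because $B_j-D_j\ge(1-1/n_j)(B_{j+1}-D_{j+1})$ and $n_j\ge2$. So $B_1>D_1$ when (5) fails. ∎

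## IV. Optimal Strategy with Larger Messages

The same proof applies when clique $C_k$ broadcasts the actions of $w_k$ of its members to all later cliques. Now $Z_k$ is the union of all actions broadcast before $C_k$ acts.

**Theorem 2.** *Let $1\le w_k<n_k$ for all $k$, and define $B_k$ by (3) with $w_k/n_k$ in place of $1/n_k$. Every deterministic strategy has efficiency at most $1/(1+B_1)$. Equality holds when the agents use $\pi^M$ and each clique broadcasts the actions of $w_k$ members with the largest $\Delta(x_i|V_i)$.*

*Proof.* Inequality (6) and its equality cases hold with $n_k/w_k$ in place of $n_k$.

For the upper bound, leave a clique $C_k$ with $k<m$ idle when $B_{k+1}>n_k/w_k$. Otherwise split $T\setminus Z_k$ into $n_k$ equal parts as before. Any broadcast then gives $r_{k+1}=(1-w_k/n_k)r_k$, a positive multiple of $n_{k+1}\cdots n_m$.

For the lower bound, let $J\subseteq C_k$ be the broadcasting members, and add their actions to $Z_k$ in order. Each $x_i$ is added to a subset of $V_i$, so (7) becomes

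$$r_k-r_{k+1}\ge\sum_{i\in J}\Delta(x_i|V_i)\ge w_kg_k/n_k.$$

The remaining steps of both bounds are unchanged. ∎

This result is related to a linear program stated without proof in [4, Theorem 3] for general communication graphs. When every clique hears all earlier ones, that program maximizes $\sum_k y_k$ subject to

$$0\le y_k\le1-\sum_{j<k}\frac{w_j}{n_j}\,y_j.$$

Taking $g=y_k$ in the modified (6), with $r$ the right side above, and summing over $k$ bounds its value by $B_1$. The equality cases attain this bound. For $w_k=1$, the quantity $D_1$ is the value of the point at which every upper constraint is tight. That point is feasible, but it is optimal only under (5). We make no claim about other communication graphs.

## V. Conclusion

One scalar inequality gives both the guarantee of the greedy strategy and a matching instance for every deterministic strategy. For cliques of at least two agents, this confirms the upper bound and the optimal strategy of [4]. The exact efficiency is $1/(1+B_1)$, and it agrees with the published formula precisely under (5).
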